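# On the Necessity Degrees of PLFC with Fuzzy Temporal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

PLFC extends first order possibilistic logic with fuzzy constants and variable weights. We ask which real numbers can be the necessity degree of a query in a temporal version of it. Time is a bounded real interval, predicates have any arity, weights depend on distances between instants through rational trapezoids or crisp intervals, and fuzzy constants are arguments of predicates in queries only. We prove that (i) a number in $[0,1]$ that is not Liouville from the left is a degree iff its upper cut is in NE, and one that is not Liouville is a degree of a Horn base iff its upper cut is in E; (ii) rationals approach a degree from below at most at the rate of a fixed tower of exponentials, and no one height suffices for all degrees; and (iii) entailment is $\Pi^0_1$-complete, although strict thresholds are decidable. Numbers that are Liouville from the left are not completely classified.

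## 1 INTRODUCTION

In possibilistic logic [Dubois et al., 1994] the answer to a query is a number, the best lower bound on its necessity. For a finite base with constant weights this number is $0$, $1$, or a weight written in the base. The logic PLFC [Dubois et al., 1998] adds fuzzy constants and variable weights. In [Alsinet et al., 1999] it received a semantics and a refutation procedure, and three tasks were left open: functions for temporal reasoning, completeness, and the cost of deduction. All three depend on a prior question: what answers does a complete procedure have to produce?

We study this question for weights that are fuzzy constraints on temporal distances, in the sense of [Dubois and Prade, 1989; Godo and Vila, 1995; Sandri and Godo, 1999]. Time is bounded, and fuzzy constants occur only in weights and queries. All data are rational and piecewise linear, so one might expect rational answers. Instead we show that:

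(i) outside the Liouville numbers, the answers are exactly the reals whose upper cut can be recognized in nondeterministic time $2^{O(n)}$, or in deterministic time $2^{O(n)}$ for Horn bases;

(ii) among the Liouville numbers there is a further obstruction, which comes from Ramsey's theorem and concerns approximation from one side only;

(iii) no effective calculus is sound and complete for entailment.

For instance, there is a finite Horn base, all of whose clauses but one are crisp, in which a query has necessity exactly $\pi/4$.

A complete calculus is known for a propositional Horn relative of PLFC with a different semantics [Alsinet and Godo, 2000]; see [Alsinet et al., 2002] for a comparison. The closest technical result is the decidability of universal clauses with bounded difference constraints [Voigt, 2017]. It settles each fixed rational level of certainty, and Proposition 2 is a quantitative form of its argument. Our concern is the level at which satisfiability begins. Irrational constants were used to encode counters in timed automata in [Miller, 2000]; see [André, 2019] for parametric versions. Here no irrational constant is given, and the base has to define one. Describing a numerical invariant by its computability follows the example of [Hochman and Meyerovitch, 2010]. Letting each scale support the next is familiar from [Durand et al., 2012].

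Section 2 fixes the language and its semantics. Section 3 treats refutation and derives necessary conditions on degrees. Section 4 gives the characterization, Section 5 deals with Liouville numbers, and Section 6 with the limits of automated deduction. All proofs are in the Appendix.

## 2 PLFC + FUZZY TEMPORAL CONSTRAINTS

The domain is a *horizon* $[0,H]$ of real numbers, with $H>0$ rational. A *term* is a variable or a rational point of the horizon. A *fuzzy constant* is of one of two kinds:

- a trapezoid $[d_1;d_2;d_3;d_4]$ with rational $d_1<d_2\le d_3<d_4$, support $(d_1,d_4)$ and core $[d_2,d_3]$;
- a crisp interval with rational endpoints, open or closed at either end, and possibly a single point.

We identify a fuzzy constant with its membership function.

**Definition 1 (Bases and queries)** *A* weight *is a max-min combination of rationals in $[0,1]$ and expressions $D(s-s')$, where $D$ is a fuzzy constant and $s,s'$ are terms. A* clause *is a pair $(\varphi,f)$, where $f$ is a weight and $\varphi$ is a disjunction of literals whose arguments are terms. A* base *is a finite set of clauses. It is* Horn *if no clause has two positive literals. A* query *is a disjunction of literals whose arguments are fuzzy constants.*

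**Example 1** Let $H=3$ and $\mathit{Long}=[0;1;3;4]$. The clause
$$(\neg \mathit{asked}(t)\vee\neg \mathit{served}(t,t')\vee \mathit{late}(t'),\ \mathit{Long}(t'-t))$$
says that the longer a request waits, the more certain it is that it is served late. □

The semantics is that of [Alsinet et al., 1999]. An interpretation $w$ assigns an arbitrary relation on the horizon to each predicate. For a positive or negative literal $L$,
$$w(L(A_1,\dots,A_n))=\sup\{\min\nolimits_i A_i(u_i): L(u_1,\dots,u_n)\text{ holds in }w\},$$
and disjunction is $\max$. A possibility distribution $\pi$ on interpretations induces
$$N(\varphi\mid\pi)=\inf_w\max(1-\pi(w),w(\varphi)).$$
It satisfies $(\varphi(\bar x),f(\bar x))$ if $N(\varphi(\bar u)\mid\pi)\ge f(\bar u)$ for all points $\bar u$ of the horizon. We write $K\models(\psi,\alpha)$ if every $\pi$ satisfying $K$ has $N(\psi\mid\pi)\ge\alpha$.

**Definition 2 (Necessity degree)** *The* degree $\deg_K(\psi)$ *is the largest $\alpha$ with $K\models(\psi,\alpha)$. A real number is* a degree *if it equals $\deg_K(\psi)$ for some horizon, base and query. It is a* Horn degree *if $K$ can be taken Horn.*

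We allow subnormal distributions. If $K$ is *consistent*, that is, has a normalized model, then admitting only normalized ones changes no degree, since the maximum of two models is a model.

The restriction on fuzzy constants has a reason. If $A$ is the whole horizon, the clause $(p(\bar x,A),1)$ expresses $\forall\bar x\exists y\,p(\bar x,y)$. With such clauses in the base, classical first order satisfiability would reduce to distinguishing degree $0$ from degree $1$.

## 3 REFUTATION BY LEVELS

For $\gamma\in[0,1]$, the *level* $K_\gamma$ is the classical theory consisting of all instances $\varphi(\bar u)$ with $(\varphi,f)\in K$ and $f(\bar u)>\gamma$. It weakens as $\gamma$ grows, and $K_1$ is empty. The negation $\neg\psi$ of a query contains, for each literal $L(A_1,\dots,A_n)$ of $\psi$, the clause
$$(\neg L(x_1,\dots,x_n),\ \min\nolimits_i A_i(x_i-0)).$$

**Proposition 1 (Refutation)** *$\deg_K(\psi)$ is the least $\gamma$ for which $(K\cup\neg\psi)_\gamma$ is satisfiable.*

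Fix $K'=K\cup\neg\psi$ and a rational level $r=p/q\in[0,1)$. Let $d$ be a common denominator of $H$ and of all numbers in $K'$, and put $Q=dq$. Write each instant as $(i+x)/Q$, with *integer part* $i$ and *fractional part* $x\in[0,1)$. The *type* of a tuple records its integer parts, the order of its fractional parts, and which of these are zero. Types are the regions of [Alur and Dill, 1994].

A condition $D(s-s')>r$ places $s-s'$ in an interval with endpoints in $\mathbb Z/Q$. Hence the truth of $f(\bar u)>r$ depends only on the type of $\bar u$. Let $\Pi_r$ be the propositional clause set obtained from $K'_r$ by replacing each argument tuple by its type. It is finite and computable from $K'$ and $r$. For fixed $K'$ it is computable in time polynomial in $q$.

Put $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$.

**Proposition 2** *There is $h$, depending only on $K'$ and $H$, such that for each $r=p/q\in[0,1)$ and some integer $N\le\exp_h(q)$ the following are equivalent:*

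*(i) $K'_r$ is satisfiable;*

*(ii) the instances in $K'_r$ given by points of $\mathbb Z/(QN)$ are satisfiable;*

*(iii) $\Pi_r$ is satisfiable.*

Thus $\deg_K(\psi)>r$ iff propositional resolution refutes $\Pi_r$. Strict thresholds are therefore decidable, and bisection approximates a degree to any precision.

The *upper cut* of $\theta$ is $U(\theta)=\{(p,q):q\ge1,\ p/q\ge\theta\}$, with $p,q$ written in binary. As usual, $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ and $\mathrm{NE}=\mathrm{NTIME}(2^{O(n)})$.

**Theorem 1 (Necessary conditions)** *Let $\theta$ be a degree.*

*(i) $U(\theta)\in\mathrm{NE}$. If $\theta$ is a Horn degree, then $U(\theta)\in\mathrm E$.*

*(ii) There is $h$ such that $\theta-p/q\ge1/\exp_h(q)$ whenever $p/q<\theta$.*

## 4 CHARACTERIZING THE NECESSITY DEGREES

Call $\theta$ *left-Liouville* if for every $\mu$ there are integers $p$ and $q\ge2$ with $0<\theta-p/q<q^{-\mu}$. A number is Liouville in the usual sense iff $\theta$ or $1-\theta$ is left-Liouville. Our main result is a converse of Theorem 1(i).

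**Theorem 2 (Characterization)** *Let $\theta\in[0,1]$.*

*(i) If $\theta$ is not left-Liouville, then $\theta$ is a degree iff $U(\theta)\in\mathrm{NE}$.*

*(ii) If $\theta$ is not Liouville, then $\theta$ is a Horn degree iff $U(\theta)\in\mathrm E$.*

*In both cases the base can be chosen consistent, with at most one weight that is not crisp.*

Every algebraic number in $[0,1]$ is therefore a Horn degree. So is $\pi/4$, since $\pi$ is not Liouville [Mahler, 1953]. By contrast, the PLFC rules combine weights by $\max$, $\min$, complement, $\sup$ and $\inf$. From rational piecewise linear functions these operations produce only rational constants.

The idea is a form of Zeno's paradox. A model has to describe a walk that starts at time $1$ and never reaches time $2$. Its $m$-th step has length $p_m-q_m\gamma$, where the model chooses $p_m,q_m$ and must certify that $p_m/q_m>\theta$. At level $\gamma=\theta$ the steps can have a small sum. At a lower level every step exceeds $\theta-\gamma$, so the walk arrives. The difficulty is that universal clauses provide no integers with which to count to $q_m$ or to write the certificate. We use as integers the $m$ points that the walk has already visited.

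### 4.1 COUNTING WITH TIME POINTS

From now on the horizon is $[0,3]$. We write clauses as implications. Conditions such as $x\le z$ or $v'=v-1$ among the premises are *guards*. They stand for crisp weights, combined by $\min$. The query will always be
$$\psi_0=\neg \mathit{Succ}(0,1).$$
Every clause below has a negative literal, so all the bases are consistent.

Let $[m]=\{0,\dots,m\}$, with the *input relations* $\mathit{Min}=\{0\}$, $\mathit{Max}=\{m\}$ and the successor relation $S$. A $k$-tuple over $[m]$ denotes a number in base $m+1$. A *task* is a set $V$ of tuples $(m;a_1,\dots,a_\ell)$ with $a_i<(m+1)^k$, for fixed $k$ and $\ell$, that is recognizable in nondeterministic time polynomial in $m$. We need the following form of the theorems of [Fagin, 1974] and [Papadimitriou, 1985; Grädel, 1992].

**Proposition 3** *For each task $V$ there is a finite set $\Phi$ of clauses without functions or equality, in which the input relations occur only negatively, such that over each $[m]$ with $m\ge1$:*

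*(i) in every model, $\mathit{First}$ contains the $k$-tuple $0$, $\mathit{Next}$ contains the successor relation on $k$-tuples, and $\mathit{Out}$ contains some $\bar a$ with $(m;\bar a)\in V$;*

*(ii) if $(m;\bar a)\in V$, there is a model in which $\mathit{First}=\{0\}$, $\mathit{Next}$ is the successor relation, and $\mathit{Out}=\{\bar a\}$.*

*If $V$ is the graph of a function computable in time polynomial in $m$, then $\Phi$ can be taken Horn.*

We move $\Phi$ to the time line as follows. Give every predicate other than the input relations a new first argument $z$. Replace $S$ by $\mathit{Succ}$, $\mathit{Min}(x)$ by the guard $x=0$, and $\mathit{Max}(x)$ by the guard $x=z$. Add to each clause the guard $x\le z$ for each of its variables, and the premise $\mathit{Succ}(x_*,z)$ with $x_*$ new. Call the result $\Phi^z$.

The base $B(V)$ consists of $\Phi^z$ and three more clauses, where barred variables are $k$-tuples:

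- **R1** $\ \mathit{First}(z,\bar\imath)\to R(z,\bar\imath,\bar\imath,u,u)$
- **R2** $\ \big(R(z,\bar\imath,\bar\jmath,u,v)\wedge \mathit{Next}(z,\bar\imath,\bar\imath')\to R(z,\bar\imath',\bar\jmath,u,v'),\ \ \mathit{Long}(v'-v)\big)$
- **R3** $\ R(z,\bar\imath,\bar\jmath,u,v)\wedge \mathit{Next}(z,\bar\jmath,\bar\jmath')\wedge v'=v-1\to R(z,\bar\imath,\bar\jmath',u,v')$

Here $\mathit{Long}$ is as in Example 1, and R2 is the only fuzzy clause.

**Definition 3 (Ladder)** *In an interpretation, a* ladder *of height $m\ge1$ is a sequence $0=x_0<x_1<\dots<x_m$ with $\mathit{Succ}(x_{i-1},x_i)$ for $1\le i\le m$. Its* top *is $x_m$.*

Given a ladder, we write numbers in place of the tuples of ladder points that denote them.

**Proposition 4**

*(i) Let $w$ satisfy $B(V)_\gamma$ with $\gamma<1$, and let $z$ be the top of a ladder of height $m$. Then $\mathit{Out}(z,\bar a)$ holds for some $\bar a$ with $(m;\bar a)\in V$. Moreover, $R(z,q,p,u,v)$ holds whenever*
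$$0\le p\le q<(m+1)^k,\qquad q\ge1,\qquad q\gamma-p<v-u\le1.$$

*(ii) Let $\theta\in(0,1)$, and let $\nu:[0,3]\to\mathbb N\cup\{\infty\}$ be nondecreasing with $\nu(0)=0$. Choose $(m;\bar a_m)\in V$ for each $m\ge1$. Then $B(V)_\theta$ has a model with these properties:*

- *$\mathit{Succ}(x,y)$ holds iff $\nu(y)=\nu(x)+1<\infty$.*
- *If $1\le\nu(z)=m<\infty$, tuples of points $\le z$ denote numbers in base $m+1$ through $\nu$. Then $\mathit{Out}(z,\cdot)$ holds exactly of $\bar a_m$, $\mathit{First}$ and $\mathit{Next}$ have their intended meaning, and $R(z,i,j,u,v)$ holds iff $v-u\ge i\theta-j$.*
- *These predicates fail for all other $z$ and all other index tuples.*

Our *standard* $\nu$ is $0$ on $[0,1)$, is $\infty$ on $[2,3]$, and is $m$ on the cell
$$C_m=\Big[2-\frac1m,\ 2-\frac1{m+1}\Big).$$
The length of $C_{m+1}$ is $\lambda_m=1/((m+1)(m+2))$. The Diophantine hypotheses of Theorem 2 are used only through the next statement.

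**Proposition 5** *Let $\theta\in(0,1)$ be irrational.*

*(i) If $\theta$ is not left-Liouville, there is $k$ such that for each $m\ge1$ some $1\le p\le q<(m+1)^k$ satisfy $0<p-q\theta\le\lambda_m$.*

*(ii) If $\theta$ is not Liouville, there is $k$ such that for each $m\ge1$ there are $0\le p\le q$ and $0\le p'\le q'$, with $1\le q,q'<(m+1)^k$, for which $1+q\theta-p<1+p'-q'\theta$ and both numbers lie in $C_{m+1}$.*

### 4.2 THE GENERAL CASE

Let $\theta$ be irrational and not left-Liouville, with $U(\theta)\in\mathrm{NE}$. Take $k$ from Proposition 5(i), and let
$$V=\{(m;p,q):1\le p\le q<(m+1)^k,\ p/q>\theta\}.$$
This is a task, because $p$ and $q$ have $O(\log(m+1))$ bits. The base for Theorem 2(i) is $B(V)$ together with

- **Z1** $\ \mathit{Succ}(x,z)\wedge \mathit{Out}(z,\bar p,\bar q)\wedge R(z,\bar q,\bar p,y,z)\wedge z<y\ \to\ \mathit{Succ}(x,y)\vee \mathit{Succ}(z,y)$
- **Z2** $\ \neg \mathit{Succ}(x,2)$

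Clause Z1 says that a point shortly after the top of a ladder either replaces the top or extends the ladder.

### 4.3 THE HORN CASE

A Horn base cannot leave this choice to the model, so it locates the next point from both sides. Let $\theta$ be irrational and not Liouville, with $U(\theta)\in\mathrm E$. Let $V$ be the graph of the function sending $m$ to the lexicographically first $(p,q,p',q')$ as in Proposition 5(ii). Exhaustive search computes it in time polynomial in $m$, since each test compares $\theta$ with a rational of $O(\log(m+1))$ bits. The base for Theorem 2(ii) consists of $B(V)$, Z2 and

- **H** $\ \mathit{Out}(z,\bar p,\bar q,\bar p',\bar q')\wedge R(z,\bar q,\bar p,1,y)\wedge R(z,\bar q',\bar p',y,1)\ \to\ \mathit{Succ}(z,y)$

## 5 LIOUVILLE DEGREES

Theorem 1(ii) restricts approximation from below only. The following example shows that this asymmetry is real, and that the hypothesis of Theorem 2(i) cannot simply be dropped.

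**Example 2** Let $a_1=2$, $a_{n+1}=\exp_n(a_n)$ and $\xi=\sum_n2^{-a_n}$. The partial sum $s_n$ has denominator $2^{a_n}$, and
$$0<\xi-s_n<2^{1-a_{n+1}}=2/\exp_n(2^{a_n}).$$
By Theorem 1(ii), $\xi$ is not a degree.

Given $q$, let $n$ be least with $2^{a_{n+1}}\ge4q\,2^{a_n}$. Since the sequence at least doubles at each step, minimality gives $2^{a_n}\le16q^2$. If $p/q>s_n$, then $p/q-s_n\ge1/(q2^{a_n})$, and so
$$p/q-\xi\ge\frac1{2q\,2^{a_n}}\ge\frac1{32q^3}.$$
Thus $1-\xi$ is not left-Liouville, and comparison with $s_n$ decides its cut in polynomial time. By Theorem 2(i), $1-\xi$ is a degree. So the degrees are not closed under $\theta\mapsto1-\theta$. □

Next, the towers in Theorem 1(ii) cannot be replaced by a tower of any fixed height.

**Theorem 3 (Sharpness)** *For every $h$ there is a degree $\theta$ such that $0<\theta-p/q<1/\exp_h(q)$ for infinitely many fractions $p/q$.*

The construction uses the shift graphs of [Erdős and Hajnal, 1968]. Colour the increasing $g$-tuples of a finite chain. Call the colouring *proper* if $(t_0,\dots,t_{g-1})$ and $(t_1,\dots,t_g)$ get different colours whenever $t_0<\dots<t_g$. Let $M_g(c)$ be the largest number of points in a chain having a proper colouring with $c$ colours. It is finite by Ramsey's theorem, and it grows like a tower in $c$. By demanding a colouring with $q$ colours, a base can therefore multiply a short distance by $M_g(q)$ while counting only to $q$.

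## 6 LIMITS OF AUTOMATED DEDUCTION

Section 3 decides whether $\deg_K(\psi)>\alpha$. Entailment asks whether $\deg_K(\psi)\ge\alpha$, and this small change matters. Ladders allow a reduction in the manner of [Trakhtenbrot, 1950].

**Theorem 4 (Incompleteness)** *Deciding $K\models(\psi,\alpha)$, for a base $K$, a query $\psi$ and a rational $\alpha$, is $\Pi^0_1$-complete. Hardness holds for consistent bases and $\alpha=1$. Hence no calculus with a recursively enumerable derivability relation is sound and complete for it.*

Finally, it is the bounded horizon that keeps degrees computable. Recall that a real is *left-c.e.* if the set of rationals below it is recursively enumerable.

**Proposition 6** *If the horizon is $[0,\infty)$ and crisp intervals may be unbounded, the degrees are exactly the left-c.e. reals in $[0,1]$.*

## 7 FUTURE WORK

Two questions remain. First, Theorem 2 does not classify the left-Liouville numbers that satisfy both conditions of Theorem 1. Theorem 3 shows that some of them are degrees, and we do not know whether all are. The Liouville case for Horn bases is open as well. Second, fuzzy constants could be admitted in the ground clauses of a base, where they do not give the full power of existential quantification. Our constructions carry over to that language, but Proposition 2 would have to take the witnesses into account.

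## APPENDIX: PROOFS

**Proof of Proposition 1.** Instances of clauses of $K$ are two-valued. So $\pi$ satisfies $K$ iff each $w$ satisfies $K_{1-\pi(w)}$. Also, $w(\psi)\le\gamma$ iff $w$ satisfies $(\neg\psi)_\gamma$.

Suppose $w$ satisfies $(K\cup\neg\psi)_\gamma$. The distribution with value $1-\gamma$ at $w$ and $0$ elsewhere satisfies $K$, and it gives $\psi$ necessity at most $\gamma$. Conversely, suppose $\pi$ satisfies $K$ and $N(\psi\mid\pi)<\gamma$. Then some $w$ has $1-\pi(w)<\gamma$ and $w(\psi)<\gamma$, so it satisfies $(K\cup\neg\psi)_\gamma$. Hence the degree is the infimum $\theta$ of the satisfiable levels.

If $\theta<1$, any finite set of instances at level $\theta$ belongs to some higher level, and is therefore satisfiable. By propositional compactness, level $\theta$ is satisfiable. Level $1$ is empty. □

**Proof of Proposition 2.** Clearly (i) implies (ii). A valuation satisfying $\Pi_r$ interprets each predicate as a union of types, so (iii) implies (i).

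Assume (ii). Let $n$ bound the arities and the number of variables in a clause. For $X\subseteq\{1/N,\dots,(N-1)/N\}$, let $G_X$ be the set of instants with fractional part in $X\cup\{0\}$. Colour each $n$-element set $X$ by the isomorphism class of the ordered structure induced on $G_X$ by the given model. Since $|G_X|=(n+1)QH+1$, there are at most $2^{\mathrm{poly}(q)}$ colours.

For fixed $n$, Ramsey numbers are bounded by a tower of fixed height in the number of colours [Erdős and Rado, 1952]. So we can choose $N\le\exp_h(q)$, independently of the model, such that some set $Y$ of $2n$ fractional parts has all its $n$-subsets of one colour. Let $Y_0$ be its lower half.

Take two tuples over $G_{Y_0}$ of the same type. Complete the set of nonzero fractional parts of each to an $n$-set, using elements of $Y\setminus Y_0$. The order isomorphism between the two resulting structures sends one tuple to the other. So the tuples satisfy the same predicates.

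Every type of length at most $n$ is realized in $G_{Y_0}$. We therefore obtain a valuation of the atoms of $\Pi_r$. Each clause of $\Pi_r$ comes from an instance over $G_{Y_0}$, and so is satisfied. □

**Proof of Theorem 1.** (i) By Propositions 1 and 2, a rational $r=p/q\in[0,1)$ satisfies $r\ge\theta$ iff $\Pi_r$ is satisfiable. This can be checked in nondeterministic time polynomial in $q$. If $K$ is Horn, so is $\Pi_r$, because $\neg\psi$ consists of unit clauses. The check is then deterministic.

(ii) The case $p<0$ is trivial, so let $0\le r=p/q<\theta$. The instances in Proposition 2(ii) are unsatisfiable. There is an integer $b$, depending only on $K'$, such that on $\mathbb Z/(QN)$ all weights take values in $\mathbb Z/(bQN)$. The level $r$ also lies in $\mathbb Z/(bQN)$. So these instances all have weight at least $r+1/(bQN)$, and they belong to every level below that number. Thus $\theta-r\ge1/(bdqN)$, which gives the claim after increasing $h$. □

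**Proof of Proposition 3.** Consider the property that $\mathit{First}$ and $\mathit{Next}$ are as intended and that $\mathit{Out}$ is a singleton $\{\bar a\}$ with $(m;\bar a)\in V$. It is in NP. By Fagin's theorem it is expressed over $([m],<)$ by an existential second order sentence. Treat the quantified relations as new predicates.

The order is the unique transitive irreflexive relation containing $S$, so it can be axiomatized as required. Equality is definable from it. Name each first order subformula by a predicate. To evaluate $\exists y\,\chi(\bar x,y)$, named $P(\bar x)$, use a new predicate $W$ and
$$\mathit{Min}(y)\to(W(\bar x,y)\leftrightarrow\chi(\bar x,y)),$$
$$S(y,y')\to\big(W(\bar x,y')\leftrightarrow (W(\bar x,y)\vee\chi(\bar x,y'))\big),$$
$$\mathit{Max}(y)\to(P(\bar x)\leftrightarrow W(\bar x,y)).$$
Universal quantifiers are dual. The clausal form of these axioms, with the name of the whole sentence asserted, is $\Phi$. The construction is effective in a clocked machine for $V$.

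For the Horn case, Datalog computes every polynomial time query on successor structures with endpoints [Papadimitriou, 1985; Grädel, 1992]. Negated input relations are not needed here, since their complements are definable by Datalog rules from $S$. Let $\Phi$ be a program computing the three relations. Its least model gives (ii). Every model contains the least one, which gives (i). □

**Proof of Proposition 4.** (i) Fix the first argument at $z$ and restrict the predicates to the ladder. All the added guards and premises hold, and $\mathit{Succ}$ contains the successor relation of the ladder. The input relations occur only negatively, so we get a model of $\Phi$ over $[m]$. Proposition 3(i) gives the claim about $\mathit{Out}$, and it lets us count with $\mathit{First}$ and $\mathit{Next}$.

Put $s=(v-u+p)/q$. Then $\gamma<s\le2$, so $\mathit{Long}(s)>\gamma$. We travel from $u$ to $v$ by $q$ steps of $+s$ and $p$ steps of $-1$. While both kinds remain, step back if the position is at least $1$, and forward otherwise. Once one kind is exhausted, the position moves monotonically to $v$. So it never leaves $[0,3]$. Applying R1, and then R2 or R3 at each step, gives $R(z,q,p,u,v)$.

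(ii) For each $z$ with $1\le\nu(z)=m<\infty$, pull back along $\nu:[0,z]\to[m]$ the model of Proposition 3(ii) for $\bar a_m$. The conditions $x=0$, $x=z$ and $\mathit{Succ}(x,y)$ imply the corresponding input relations on the images. Since $\Phi$ has no equality, $\Phi^z$ holds. For other $z$ its premise $\mathit{Succ}(x_*,z)$ fails. With $R$ as stated, R1 and R3 are immediate. Clause R2 holds at level $\theta$ because $\mathit{Long}(v'-v)>\theta$ implies $v'-v>\theta$. □

**Proof of Proposition 5.** (i) There is $\mu$ with $\theta-p/q\ge(2q)^{-\mu}$ for all $p/q<\theta$. We show that for each integer $N\ge2$ there are $p,q$ with
$$1\le q\le N(2N)^\mu,\qquad 0<p-q\theta<1/N.\tag{1}$$
Dirichlet's theorem gives $1\le q_0\le N$ and $p_0$ with $|q_0\theta-p_0|<1/N$. If $q_0\theta<p_0$ we are done. Otherwise $e=q_0\theta-p_0\ge(2N)^{-\mu}$. With $j=\lfloor1/e\rfloor$ we have $0<1-je<e$, so $p=jp_0+1$ and $q=jq_0$ satisfy (1). Note that (1) implies $1\le p\le q$. Now take $N=1/\lambda_m$, and $k$ large enough.

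(ii) Apply (1) to $\theta$ and to $1-\theta$, with $N=3/\lambda_m$. This gives numbers $e=q_0\theta-p_0$ and $e'=p_1-q_1\theta$ in $(0,1/N)$, with $q_0,q_1$ positive and polynomially bounded in $N$. Since $\theta$ is not Liouville, $1/e$ and $1/e'$ are polynomially bounded too. The first half of $C_{m+1}-1$ contains in its interior a positive multiple of $e$, and the second half one of $e'$. These are the required $q\theta-p$ and $p'-q'\theta$. The bounds on $p,p'$ follow because both numbers lie in $(0,1)$. □

**Proof of Theorem 2.** Necessity is Theorem 1(i). A rational $\theta$ is the degree of an atom $a$ in the base $\{(a,\theta)\}$. So let $\theta$ be irrational. By Proposition 1 we must show that the base, with the fact $\mathit{Succ}(0,1)$ added, is satisfiable at level $\theta$ and at no lower level.

*(i), level $\theta$.* Use Proposition 4(ii) with the standard $\nu$ and the pairs of Proposition 5(i). The fact and Z2 hold. Suppose the premises of Z1 hold, with $z\in C_m$. Then
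$$z<y\le z+p-q\theta\le z+\lambda_m,$$
so $y\in C_m\cup C_{m+1}$. This is the conclusion of Z1.

*(i), level $\gamma<\theta$.* Suppose there is a model. Choose an integer $n\ge2$ with $\eta=1/n\le\theta-\gamma$. We claim that each of the points $1,1+\eta,\dots,2$ is the top of a ladder. For $1$ this is the added fact.

Let $z<2$ be one of these points, the top of a ladder whose preceding point is $x$, and put $y=z+\eta$. Proposition 4(i) gives $\mathit{Out}(z,p,q)$ with $p/q>\theta$. Hence
$$q\gamma-p<q(\gamma-\theta)\le-\eta=z-y,$$
and the same proposition gives $R(z,q,p,y,z)$. By Z1, either $\mathit{Succ}(x,y)$ or $\mathit{Succ}(z,y)$ holds. In both cases $y$ is the top of a ladder. So $2$ is the top of a ladder, contradicting Z2.

*(ii), level $\theta$.* Use Proposition 4(ii) with the standard $\nu$. If the premises of H hold with $z\in C_m$, then $1+q\theta-p\le y\le1+p'-q'\theta$. So $y\in C_{m+1}$, and $\mathit{Succ}(z,y)$ holds. The fact and Z2 hold as before.

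*(ii), level $\gamma<\theta$.* Suppose there is a model. Let $z\in C_m$ be the top of a ladder of height $m$; for $m=1$ take $z=1$. By Proposition 4(i) and H, $\mathit{Succ}(z,y)$ holds for all $y\in[1,2]$ with
$$1+q\gamma-p<y<1+p'-q'\gamma.$$
This range contains a point of $C_{m+1}$, so by induction such ladders exist for every $m$. Its left end is below $2$. Its right end is at least $2-1/(m+1)+(\theta-\gamma)$, which exceeds $2$ for large $m$. Then $\mathit{Succ}(z,2)$ holds, contradicting Z2. □

**Proof of Theorem 3.** *Growth of $M_g$.* We have $M_1(c)=c$ and $M_{g+1}(2b)\ge M_g(2^b)$. For the inequality we use the device of [Cole and Vishkin, 1986]. Write colours as strings of $b$ bits. Give a $(g+1)$-tuple the first position at which the colours of its initial and final $g$-tuples differ, together with the bit of the initial one there. This colouring is proper. By induction, $M_g(c)\ge\exp_{g-1}(c/3)$ for large $c$. Fix $g=h+2$, so that $M_g(c)\ge\exp_h(c)$ for large $c$.

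*The number.* Start with $p_1=1$ and $q_1=2$, and define
$$M_n=M_g(q_n),\qquad P_n=M_np_n+1,\qquad Q_n=M_nq_n,\qquad T_n=2^{Q_n^{\,g+1}},$$
$$p_{n+1}=T_nP_n-1,\qquad q_{n+1}=T_nQ_n.$$
Since $M_n,T_n\ge2$, each interval $[p_{n+1}/q_{n+1},P_{n+1}/Q_{n+1}]$ lies in the interior of the preceding one. Let $\theta\in(0,1)$ be their common point. Then
$$0<\theta-p_n/q_n<1/Q_n,\qquad 0<1-M_n(q_n\theta-p_n)<1/T_n.\tag{2}$$
The first inequality gives the required approximations. It remains to show that $\theta$ is a degree.

*The task.* For $m\ge1$, let $n$ be least with $T_n\ge1/\lambda_m$, and let $V$ assign $(p_n,q_n)$ to $m$. If $n>1$ then $q_n\le T_{n-1}^2<\lambda_m^{-2}$, so $k=6$ suffices.

This function is computable in time polynomial in $m$. To find $M_n$, try chain lengths $M=1,2,\dots$ in turn. Abandon the search as soon as $2^{(Mq_n)^{g+1}}\ge1/\lambda_m$, since then $T_n\ge1/\lambda_m$ and the output is known. Otherwise, testing length $M+1$ involves at most $q_n^{(M+1)^g}\le2^{(Mq_n)^{g+1}}<1/\lambda_m$ colourings.

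*The base.* Write $\bar t=(t_0,\dots,t_{g-1})$ and $\bar t^+=(t_1,\dots,t_g)$. The atom $G(z,y,\bar t,\bar\imath)$ will mean that $\bar t$ has colour at least $i$. Take $B(V)$, Z2 and:

- **T1** $\ \mathit{First}(z,\bar\imath)\to G(z,y,\bar t,\bar\imath)$
- **T2** $\ \mathit{Out}(z,\bar p,\bar q)\to\neg G(z,y,\bar t,\bar q)$
- **T3** The clause with guards $z<y$ and $y-1\le t_j\le z$ for $0\le j\le g$, with premises
$$\mathit{Succ}(x,z),\quad \mathit{Out}(z,\bar p,\bar q),\quad \mathit{Next}(z,\bar\imath,\bar\imath'),\quad G(z,y,\bar t,\bar\imath),\quad G(z,y,\bar t^+,\bar\imath)$$
and $R(z,\bar q,\bar p,t_j,t_{j+1})$ for $0\le j<g$, and with conclusion
$$G(z,y,\bar t,\bar\imath')\vee G(z,y,\bar t^+,\bar\imath')\vee \mathit{Succ}(x,y)\vee \mathit{Succ}(z,y).$$

For a given $m$, write $p,q,M$ for $p_n,q_n,M_n$, and put $e=q\theta-p>0$. By (2), $1-\lambda_m<Me<1$.

*Level $\theta$.* Use Proposition 4(ii) with the standard $\nu$. For $z\in C_m$ and each $y$ we choose a colouring of $g$-tuples by $0,\dots,q-1$, and let $G$ have its intended meaning. Then T1 and T2 hold.

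If $y\le z+\lambda_m$, any colouring will do: either the guard $z<y$ fails, or one of the last two disjuncts of T3 follows from its premises. Otherwise $[y-1,z]$ is empty or has length less than $Me$. Then $t\mapsto\lfloor(t-y+1)/e\rfloor$ maps it into $\{0,\dots,M-1\}$. Pull back a proper $q$-colouring of this chain, giving colour $0$ to tuples that have no increasing image. The premises involving $R$ say that $t_{j+1}-t_j\ge e$, so the images of the $t_j$ increase strictly. Thus $\bar t$ and $\bar t^+$ do not both have colour $i$, and T3 holds.

*Level $\gamma<\theta$.* Repeat the walk in the proof of Theorem 2(i), with $z$ the top of a ladder and $y=z+\eta$. Take $M+1$ equally spaced points from $y-1$ to $z$. Their spacing satisfies
$$\frac{1-\eta}{M}\ge\frac1M-\eta>e-\eta\ge q\gamma-p.$$
By Proposition 4(i), $R(z,q,p,t,t')$ holds for any two of them with $t<t'$.

Colour an increasing tuple $\bar t$ of these points by the least $i$ for which $G(z,y,\bar t,i+1)$ fails. By T1 and T2 we have $i<q$, and $G(z,y,\bar t,i)$ holds. By the definition of $M$ this colouring is not proper. So T3 yields $\mathit{Succ}(x,y)\vee \mathit{Succ}(z,y)$, and $y$ is the top of a ladder. The walk reaches $2$, contradicting Z2. □

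**Proof of Theorem 4.** We have $K\models(\psi,\alpha)$ iff $\Pi_r$ is unsatisfiable for every rational $r\in[0,\alpha)$. This is a $\Pi^0_1$ condition.

Given a Turing machine, let $V$ be the task, with $\ell=0$, consisting of those $m$ such that the machine halts within $m$ steps. Let $K$ consist of $\Phi^z$ with $z$ replaced by $2$, and the clause
$$\mathit{Succ}(x,z)\wedge z<y\le2\ \to\ \mathit{Succ}(x,y)\vee \mathit{Succ}(z,y),$$
whose weight is the minimum of its guards and $\mathit{Short}(y-z)$, where $\mathit{Short}=[-1;0;0;1]$. At a level $\gamma<1$ this clause applies when $y-z<1-\gamma$.

Suppose $K\cup\neg\psi_0$ is satisfiable at a level $\gamma<1$. Walking from $1$ to $2$ in steps shorter than $1-\gamma$ gives a ladder with top $2$. As in Proposition 4(i), its height belongs to $V$, so the machine halts.

Conversely, suppose it halts within $m\ge2$ steps. Let $\nu$ be $0$ on $[0,1)$, $1+\lfloor(m-1)(t-1)\rfloor$ at $t\in[1,2]$, and $\infty$ beyond. The pullback in Proposition 4(ii), taken only for $z=2$, satisfies $K\cup\neg\psi_0$ at level $1-1/m$.

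So $K\models(\psi_0,1)$ iff the machine does not halt. □

**Proof of Proposition 6.** Proposition 1 is unchanged. By compactness, a level is unsatisfiable iff its restriction to some bounded horizon is. For a rational level each restriction is decidable by Proposition 2. So every degree is left-c.e.

Conversely, let $\theta\in(0,1)$ be left-c.e.; the endpoints are trivial. Let $V$ assign to $m$ the largest fraction $p/q$ with $0\le p\le q\le m$ among $0/1$ and the fractions below $\theta$ enumerated within $m$ steps. Proposition 4 holds on $[0,\infty)$ with the same proof. Add to $B(V)$ the clauses
$$\mathit{Succ}(x,z)\wedge y=z+1\to \mathit{Succ}(z,y),\qquad \neg \mathit{Out}(z,\bar p,\bar q)\vee\neg R(z,\bar q,\bar p,1,1).$$
With the fact $\mathit{Succ}(0,1)$, level $\theta$ is satisfied by taking $\nu(t)=\lfloor t\rfloor$, because $q\theta-p>0$. At a level $\gamma<\theta$ there are ladders of every height. For large $m$ we have $q\gamma-p<0$, so $R(z,q,p,1,1)$ is forced and the second clause fails. □
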